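# The Price of Forgetting Past Sensors in Online State Estimation: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper asks how much accuracy an online state estimator loses by forgetting the regression matrices it has already processed. The state is a standard random walk. The matrices are i.i.d., with any known law that leaves no direction unobserved. Let $\kappa$ be the norm of the mean steady-state prediction covariance of the Kalman filter. The proximal estimator of Cavraro et al., with its inertia parameter replaced by a suitable matrix, is shown to be within a factor $O(\kappa^{1/3})$ of the Kalman filter in every direction. When it is run on blocks of a suitable length not exceeding $m$, its largest error variance is $O(\kappa(1+\kappa/m)^{1/3})$. In the worst case over dimensions and sensor laws, no linear filter whose coefficients depend only on the last $m$ matrices can improve this order. With $M$ measurements per step, the factor for the unblocked estimator is also $O(M^{1/4}\sqrt{\ln 2\kappa})$, and this is sharp once $\kappa$ is at least of order $M^3$. All constants are absolute.

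## I. Introduction

Sensors in power, traffic and communication networks seldom report together. At each time the operator sees only a few linear functions of a drifting state, according to the model¹

$$y(t)=A(t)x(t)+n(t).\tag{1}$$

The matrix $A(t)$ records which sensors reported. For this situation, Cavraro, Dall'Anese, Comden and Bernstein [1] proposed an online state estimator (OSE) that fits the new data while staying close to the previous estimate. They tested it on a random-walk state, with $A(t)$ picked at random from a library.

In such a test the Kalman filter is also available. It carries a covariance matrix that depends on all past regression matrices, whereas the OSE discards each matrix after using it. This suggests two questions that [1] leaves aside. How much can this forgetting cost? How many past matrices must be kept to avoid the cost?

For randomly selected sensors, the mean Kalman covariance is bounded above by the solution of a modified Riccati equation [2], [3]. That solution is also the covariance of the best filter whose gain depends only on the current matrix; see [4] for the general theory. Gains that depend on a finite history of packet losses were proposed in [5], and their trade-off between complexity and accuracy is studied in [6]. Simple tracking algorithms are compared with Kalman-type algorithms in the small-gain limit in [7]. Concentration bounds for randomly sampled sensor sets are given in [8]. These works do not determine the worst-case loss over all sensor laws.

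This paper determines that loss, up to absolute constants, for a random-walk state and i.i.d. matrices. If $\kappa$ is the largest mean prediction variance of the Kalman filter, then remembering only $m$ matrices multiplies it, in the worst case, by a factor of order

$$(1+\kappa/m)^{1/3}.$$

The upper bound is attained by the OSE with a matrix inertia, run on blocks. The lower bound holds for linear filters of any order. The networks that prove it take many measurements at once, so we also find the sharp dependence on the number $M$ of simultaneous measurements when $m=1$ and $\kappa$ is large.

¹ *Notation.* The symbol $\|\cdot\|$ denotes the Euclidean, spectral or $\ell^2$ norm, $\preceq$ is the positive semidefinite order, and $[n]=\{1,\dots,n\}$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

## II. The State Estimator

The measurements are taken to be whitened, and a missing measurement is a zero row of $A(t)$.

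**Assumption 1.** The initial state is $x(0)=0$. The increments $\delta(t)=x(t)-x(t-1)$ and the noise vectors $n(t)$ are standard Gaussian. They are mutually independent and independent of the regression matrices.

**Assumption 2.** The matrices $A(t)\in\mathbb R^{M\times N}$ are i.i.d., and no nonzero vector lies in $\ker A(t)$ almost surely.

No moment condition is placed on $A(t)$. A *linear estimator* has the form

$$\hat x(t)=\sum_{s=1}^tW_{t,s}\,y(s),$$

where the weights are functions of $A(1),\dots,A(t)$. It has *memory $m$* if $W_{t,s}$ depends only on the matrices $A(s')$ with $s-m<s'\le t$. This class contains every linear recursive filter, of any order and started at zero, whose coefficients at time $t$ are functions of $t$ and of the last $m$ matrices.

Let $\xi(t)=\hat x(t)-x(t)$. Accuracy is measured by the mean one-step prediction covariance

$$S(t+1)=I+\mathbb E[\xi(t)\xi(t)^\top].$$

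**Lemma 1.** Fix a linear estimator, a time $T$ and a vector $a$. Set $k_s=W_{T,s}^\top a$ and $u_s=a-\sum_{s'=s}^TA(s')^\top k_{s'}$. Given the matrices, the mean square of $a^\top\xi(T)$ is

$$V=\sum_{s=1}^T\big(\|u_s\|^2+\|k_s\|^2\big).\tag{2}$$

Moreover, every sequence $\phi$ with $\phi_0=0$ satisfies

$$a^\top\phi_T=\sum_{s=1}^T\big(u_s^\top(\phi_s-\phi_{s-1})+k_s^\top A(s)\phi_s\big).\tag{3}$$

*Proof.* Summation by parts gives (3). Taking $\phi_s=x(s)$ yields $a^\top\xi(T)=\sum_s(k_s^\top n(s)-u_s^\top\delta(s))$, and (2) follows. ∎

Let $J(t)=A(t)^\top A(t)$. The OSE with *inertia matrix* $\Gamma\succ0$ starts at $\hat x(0)=0$ and takes for $\hat x(t)$ the minimizer of

$$\|y(t)-A(t)w\|^2+(w-\hat x(t-1))^\top\Gamma(w-\hat x(t-1)).$$

The estimator of [1] is the case $\Gamma=\gamma I$. The OSE has memory one, and its covariance obeys

$$S(t+1)=I+\mathbb E\big[(\Gamma+J)^{-1}(\Gamma S(t)\Gamma+J)(\Gamma+J)^{-1}\big].\tag{4}$$

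To choose $\Gamma$, recall the parallel sum [9] of $X\succ0$ and $J=A^\top A$:

$$X:J=X-X(X+J)^{-1}X=A^\top(I+AX^{-1}A^\top)^{-1}A.$$

It satisfies

$$x^\top(X:J)x=\min_z\big\{z^\top Xz+\|A(x-z)\|^2\big\},\tag{5}$$

with minimizer $z=X^{-1}(X:J)x$. Put $\mathcal F(X)=\mathbb E[X:J]$. By (5), $\mathcal F$ is monotone and $\mathcal F(rX)\preceq r\mathcal F(X)$ for $r\ge1$.

The next result is essentially the modified Riccati theory of [2]–[4]. A proof is included for completeness.

**Lemma 2.** The equation $\Gamma^2=\mathcal F(\Gamma)$ has a unique solution $\Gamma_*\succ0$. Let $S_*=\Gamma_*^{-1}$.

1. The OSE with inertia $\Gamma_*$ has $S(t)\preceq S_*$ for all $t$.
2. Every estimator with memory one has $\liminf_t a^\top S(t)a\ge a^\top S_*a$ for all $a$.
3. If $\Gamma\succ0$ and $\mathcal F(\Gamma)\preceq\Gamma^2$, then $S_*\succeq\Gamma^{-1}$.

*Proof.* Consider the monotone map

$$\mathcal R(S)=I+\mathbb E(S^{-1}+J)^{-1}=I+S-S\mathcal F(S^{-1})S.$$

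Assumption 2 gives $\mathcal F(I)\succ0$. For $r=\|\mathcal F(I)^{-1}\|\ge1$ we have $\mathcal R(rI)\preceq I+r(I-\mathcal F(I))\preceq rI$. Hence $S_t=\mathcal R^{t-1}(I)$ increases to a fixed point $S_*$. With $\Gamma=S_*^{-1}$, the monotone recursion (4) fixes $S_*$, which proves item 1.

For memory one, $u_{s+1}$ is independent of $J(s)$. Also

$$u_s^\top S_su_s+\|k_s\|^2\ge u_{s+1}^\top(S_s^{-1}+J(s))^{-1}u_{s+1}.$$

Induction on $s$ gives $\mathbb EV+\|a\|^2\ge a^\top S_{T+1}a$, which proves item 2.

Finally, let $S\preceq\mathcal R(S)$, and let $r$ be the least number with $S\preceq rS_*$. If $r>1$, then $S\preceq\mathcal R(rS_*)\preceq rS_*-(r-1)I$, contradicting minimality. This proves item 3. The argument applies to any fixed point in place of $S_*$, so it also proves uniqueness. ∎

The Kalman filter minimizes (2) for each realization of the matrices. Call the minimum $V_T^*$. Dropping the term $s=1$ shows that the optimal weights satisfy

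$$\mathbb EV_T^*\ge\mathbb EV_{T-1}^*+\mathbb E\|u_1\|^2.\tag{6}$$

Thus the Kalman filter's $S(t)$ increases to a limit $P_*$ with $I\preceq P_*\preceq S_*$. Define

$$\kappa=\|P_*\|.$$

The *block OSE* of length $m$ updates at the times $bm$, $b=1,2,\dots$, and holds its estimate in between. The measurements of block $b$ can be written as

$$y(s)=A(s)x(bm)+\Big(n(s)-A(s)\sum_{s<t\le bm}\delta(t)\Big).\tag{7}$$

Replace the increments inside the parentheses by independent copies. After whitening and dividing the state by $\sqrt m$, this gives a *surrogate model*, indexed by $b$, that satisfies Assumptions 1 and 2. The block OSE applies the optimal OSE of the surrogate model to the true data. It has memory $m$.

**Remark 1.** A scalar inertia is not enough for the bounds below. Let $A(t)=(\pm1,\pm\theta)$ with independent fair signs and $0<\theta\le1$. Then $\Gamma_*=\mathrm{diag}(\beta,\theta\beta)$, where $\beta^2+(1+\theta)\beta=1$, so $\kappa\le3/\theta$. For any $\Gamma=\gamma I$, equation (4) and Jensen's inequality give $S_{22}(t+1)\ge1+(1-\theta^2)^2S_{22}(t)$. The limiting variance is therefore at least $1/(2\theta^2)\ge\kappa^2/18$.

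**Remark 2.** The errors of linear estimators depend only on second moments. The results therefore hold for non-Gaussian increments and noise, with the Kalman filter read as the best linear estimator. Any positive definite increment covariance reduces to the identity by a change of variables.

## III. The Estimator's Performance

Assumptions 1 and 2 are in force throughout, and the results of this section are proved in the Appendix. All upper bounds rest on the following reverse of the inequality $P_*\preceq S_*$.

**Proposition 1.** With $\sigma=\|S_*\|$,

$$S_*\preceq C\min\big\{\sigma^{1/4},\ M^{1/4}\sqrt{1+\ln\sigma}\big\}\,P_*.$$

*a) Any Number of Measurements:* The first bounds involve neither $N$ nor $M$.

**Theorem 1.** The OSE with inertia $\Gamma_*$ satisfies

$$S(t)\preceq S_*\preceq C\kappa^{1/3}P_*.\tag{8}$$

For every $m\ge1$, the block OSE of length $m$ satisfies

$$S(t)\preceq C(1+\kappa/m)^{1/3}(P_*+mI).\tag{9}$$

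In particular, the block OSE of length $\min\{m,\lfloor\kappa\rfloor\}$ has memory $m$ and

$$\sup_t\|S(t)\|\le C\kappa(1+\kappa/m)^{1/3}.\tag{10}$$

**Theorem 2.** For all integers $m,K\ge1$, there are dimensions $M,N$ and a finitely supported law of $A(t)$, satisfying Assumption 2, for which $\kappa\le16K$ and every linear estimator with memory $m$ has

$$\liminf_{t\to\infty}\|S(t)\|\ge cK(1+K/m)^{1/3}.$$

Thus the worst-case error of the optimal OSE is of order $\kappa^{4/3}$. A memory of order $\kappa$ is necessary and sufficient to guarantee an error of order $\kappa$ for every sensor law.

*b) Few Measurements:* The regime emphasized in [1] is $M\ll N$. There the loss is controlled by $M$, however large $N$ is.

**Theorem 3.** It holds that

$$S_*\preceq CM^{1/4}\sqrt{\ln2\kappa}\;P_*.\tag{11}$$

Conversely, for all $M\ge1$ and $K\ge16M^3$, there is a finitely supported law with $N=M+1$, satisfying Assumption 2, for which

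$$\operatorname{Tr}P_*\le23K,\qquad\|S_*\|\ge cM^{1/4}\sqrt{\ln K}\;K.\tag{12}$$

**Remark 3.** Inequalities (8) and (11) hold in the semidefinite order, so they apply to every quadratic criterion on the prediction error. By (12), the factor in (11) is also sharp for the total mean-square error. The inequalities can be read as bounds on how conservative the modified Riccati bound of [2], [3] is for a random walk.

## IV. Worst-Case Networks

This section describes the networks behind the lower bounds. In both, the listed linear forms are measured with unit noise, and at each time every column of $A(t)$ is multiplied by an independent fair sign. Every coordinate occurs in some form, so Assumption 2 holds. By sign symmetry, $P_*$ is diagonal, and so is $\mathcal F(\Gamma)$ for diagonal $\Gamma$.

*a) A Tree of Masked Relays:* Let $p=4m$, $K\ge11p$ and $\theta=\sqrt p/K$. Define

$$\eta_l=(11p/K)^{(4-4^{-l})/3},\qquad l\ge0.$$

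Then $\eta_0=11p/K$, $\eta_l=\eta_0\eta_{l-1}^{1/4}$ and $\eta_l\le1$. Choose $l_*\ge1$ with $\eta_{l_*}\le2\eta_0^{4/3}$, and let $n\ge K$ be a large integer, fixed in the proof.

The coordinates of the state form a tree whose root is a *target* of level $l_*$. Each target $v$ of level $l\ge1$ has its own *relays* $z_{i,\alpha}$ and its own targets $w_{i,\alpha,j}$ of level $l-1$, where $i,j\in[n]$ and $\alpha\in[p]$.

Independently for each level and each time $t$, draw $(i_t,\alpha_t)$ uniformly from $[n]\times[p]$. For every target $v$ of that level, measure

- the *masked readings* $z_{i,\alpha_t}+w_{i,\alpha_t,i_t}$, for all $i$;
- the *keys* $w_{i_t,\alpha,j}$, for all $\alpha$ and $j$;
- the *probe* $\theta v+p^{-1/2}\sum_\alpha z_{i_t,\alpha}$.

For every target $v$ of level zero, measure $v/K$.

The Kalman filter uses the keys to unmask earlier readings and so removes the relays from the probe. An estimator with memory $m$ has forgotten the signs of most of those readings. Heuristically, if its error variance on the masks is $X$, then its variance is $\sqrt{mX}$ on the relays and $K(X/m)^{1/4}$ on their owner. The fixed point of this map is $K(K/m)^{1/3}$.

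*b) A Single Relay:* Let $K\ge16M^3$ and set

$$\ell=2\lfloor(K/16)^{1/3}\rfloor,\quad q=\frac1{4M\ell},\quad\chi=\sum_{d=1}^{\ell/2}\frac1d,\quad\theta=\frac1K\sqrt{\frac{\ell}{q\chi}}.$$

The coordinates are $v,z,w_1,\dots,w_{M-1}$, with the convention $w_M=0$. At each time, one of the following happens.

- For each $j\in[M]$, with probability $q$, the masked reading $z+w_j$ is taken.
- With probability $q$, the probe $z+\theta v$ is taken together with $w_1,\dots,w_{M-1}$.
- Otherwise nothing is measured.

## V. Conclusion

For a random walk observed through i.i.d. regression matrices, restricting a linear estimator to memory $m$ costs a worst-case factor of order $(1+\kappa/m)^{1/3}$. A block version of the proximal estimator attains this order. With $M$ measurements per step, memory one and large $\kappa$, the factor is of order $M^{1/4}\sqrt{\ln\kappa}$. The constants obtained here are large and were not optimized. The joint dependence on $m$ and $M$ is left open, as are Markovian reporting and other state dynamics.

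## Appendix

### A. Proof of Proposition 1

We bound the Kalman error from below by constructing paths that the sensors barely detect. The argument adapts two standard ideas, symmetrization by random signs and leaving one observation out.

Write $\Gamma=\Gamma_*$, so that $\sigma^{-1}I\preceq\Gamma\preceq I$ and $\mathcal F(\Gamma)=\Gamma^2$.

**Lemma 3.** Let $r\ge1$, and let $0\preceq G\preceq\mu I$ have rank at most $\nu$, where $\nu\ge1$. Then

$$\mathcal F(r\Gamma+G)\preceq4\sqrt\nu\,(r\Gamma^2+\mu\Gamma).$$

*Proof.* Put $H=\Gamma:J$, $Y=(r\Gamma+G):J$ and $\vartheta=\operatorname{Tr}(\Gamma^{-1}G\Gamma^{-1}H)$. Since $\mathbb EH=\Gamma^2$, we have $\mathbb E\vartheta=\operatorname{Tr}G\le\nu\mu$. Inserting $z=\Gamma^{-1}Hx$ into (5) gives

$$Y\preceq rH+H\Gamma^{-1}G\Gamma^{-1}H\preceq(r+\vartheta)H.$$

Hence $\mathbb E[Y1_{\vartheta\le r}]\preceq2r\Gamma^2$.

Let $F=\mathbb E[Y1_{\vartheta>r}]$ and $X=r\Gamma+\mu I$, and note that $Y\preceq X$. Two applications of the Cauchy–Schwarz inequality give

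$$|y^\top Fx|\le\sqrt{y^\top Xy}\;\mathbb E\sqrt{2\vartheta\,x^\top Hx}\le\sqrt{y^\top Xy}\,\sqrt{2\nu\mu}\,\|\Gamma x\|.$$

Thus $FX^{-1}F\preceq2\nu\mu\Gamma^2$. Since $X$ commutes with $\Gamma$ and $X\succeq\mu I$, it follows that $(X^{-1/2}FX^{-1/2})^2\preceq2\nu\Gamma^2$. The square root is operator monotone, so $F\preceq\sqrt{2\nu}\,\Gamma X$. Adding the two bounds proves the lemma. ∎

Extend $A(t)$ to an i.i.d. sequence on $\mathbb Z$. Set

$$\lambda=1+\ln\sigma,\qquad R=1728\min\{\sqrt\sigma,\sqrt M\lambda\},\qquad\rho=\sqrt{216R}\le R.$$

Let $D=\min\{\rho\Gamma,I\}$, with the minimum taken on eigenvalues.

A *path* is an element $f$ of $\ell^2(\mathbb Z;\mathbb R^N)$. Write $(\nabla f)_t=f_t-f_{t-1}$, and let $x1_s$ be the path equal to $x$ at time $s$ and zero elsewhere. Define

$$\mathcal E(f)=\|\nabla f\|^2+\|Df\|^2,\qquad\mathcal E_r(f)=\|\nabla f\|^2+r^2\|\Gamma f\|^2.$$

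Then $\mathcal E\le\mathcal E_r$ for $r\ge\rho$, and $\mathcal E(x1_s)\le3\|x\|^2$.

We need one scalar computation. Let $\beta,\omega>0$ satisfy $2\cosh\omega=2+\beta^2$. Then

$$\min_{h_0=1}\big\{\|\nabla h\|^2+\beta^2\|h\|^2\big\}=2\sinh\omega=\beta\sqrt{4+\beta^2},\tag{13}$$

attained by $h_t=e^{-\omega|t|}$. Requiring $h_t=0$ for $|t|\ge d$ raises the minimum to $2\sinh\omega\coth(\omega d)$. The increase is $4\sinh\omega/(e^{2\omega d}-1)\le2/d$.

A *pin set* $\mathcal P$ of order $j$ consists of a set $\mathcal T$ of $j$ times and deterministic matrices $U_t\in\mathbb R^{M\times N}$ for $t\in\mathcal T$. A path $h$ *respects* $\mathcal P$ if $U_th_t=0$ for all $t\in\mathcal T$. Define

$$Z_{\mathcal P}(f)=\inf_\phi\Big\{\mathcal E(\phi-f)+\sum_{t\notin\mathcal T}\|A(t)\phi_t\|^2\Big\},$$

where $\phi$ is finitely supported and $\phi-f$ respects $\mathcal P$.

As a partial infimum of a nonnegative quadratic form, $Z_{\mathcal P}$ is a nonnegative quadratic form in $f$. It does not depend on the values of $f$ on $\mathcal T$. Taking $\phi=f$ on $\mathcal T$ and zero elsewhere gives $Z_{\mathcal P}(f)\le5\|f\|^2$.

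Let $2\mathcal P$ be the pin set obtained by moving each pin from $t$ to $2t$.

**Lemma 4.** For every deterministic path $f$,

$$\mathbb EZ_{\mathcal P}(f)\le6\sum_{t\notin\mathcal T}\ \sum_{s\in\{2t,2t+1\}}\mathbb EZ_{2\mathcal P}(f_t1_s).$$

*Proof.* We may assume that $f$ vanishes on $\mathcal T$ and, by continuity, that it is finitely supported. Take independent fair signs $\epsilon_t$, and define $\tilde f_{2t}=\epsilon_tf_t$ and $\tilde f_{2t+1}=-\epsilon_tf_t$. Let $\pi(t)=2t$ if $t\in\mathcal T$ or $\epsilon_t=1$, and let $\pi(t)=2t+1$ otherwise. Then $\tilde f\circ\pi=f$.

The increments of $\pi$ lie in $\{1,2,3\}$, so $\mathcal E(h\circ\pi)\le3\mathcal E(h)$ for every path $h$. If $\phi$ is admissible for $Z_{2\mathcal P}(\tilde f)$, then $\phi\circ\pi$ is admissible for $Z_{\mathcal P}(f)$. Its cost, computed with the matrices $A(\pi(t))$, is at most three times the cost of $\phi$.

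For fixed signs, the matrices $A(\pi(t))$ have the original joint law. Hence $\mathbb EZ_{\mathcal P}(f)\le3\,\mathbb EZ_{2\mathcal P}(\tilde f)$. Averaging over the signs removes the cross terms and leaves

$$3\sum_t\mathbb EZ_{2\mathcal P}(f_t1_{2t}-f_t1_{2t+1}).$$

The inequality $Z(g-g')\le2Z(g)+2Z(g')$ completes the proof. ∎

Say that $B(j,r)$ *holds* if $\mathbb EZ_{\mathcal P}(f)\le\mathcal E_r(f)$ for all pin sets of order $j$ and all deterministic paths $f$.

**Lemma 5.** Suppose that $B(j+1,r)$ holds with $r\ge\rho$, and let $\mathcal P$ have order $j$. If $j=0$, then

$$\mathbb EZ_\emptyset(f)\le108\,r\|\Gamma f\|^2.\tag{14}$$

If $j\ge1$ and $d_t$ is the distance from $t$ to $\mathcal T$, then

$$\mathbb EZ_{\mathcal P}(f)\le432\sqrt{jM}\sum_{t\notin\mathcal T}\Big(r\|\Gamma f_t\|^2+\frac{f_t^\top\Gamma f_t}{d_t}\Big).\tag{15}$$

*Proof.* Fix $s\notin\mathcal T$. Let $\mathcal L$ be spanned by the eigenvectors of $r\Gamma$ with eigenvalue at most one. For $z'\in\mathcal L$, let $h'$ minimize $\mathcal E_r$ among the $\mathcal L$-valued paths that respect $\mathcal P$ and have $h'_s=z'$. By (13) and the remark after it,

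$$\mathcal E_r(h')=z'^\top\big(r\Gamma(4I+r^2\Gamma^2)^{1/2}+G\big)z',\qquad0\preceq G\preceq\frac2{d_s}I,$$

where $G$ is extended by zero on $\mathcal L^\perp$. The form $G$ vanishes whenever the unpinned minimizer respects $\mathcal P$. This imposes at most $jM$ linear conditions on $z'$, so $\operatorname{rank}G\le jM$.

Now condition on $A(s)$, and let $\mathcal P'$ be $\mathcal P$ with the additional pin $U_s=A(s)$. For $z=z'+z''\in\mathcal L\oplus\mathcal L^\perp$, put $h=h'+z''1_s$. If $\phi$ is admissible for $Z_{\mathcal P'}(h)$, then $\phi+x1_s$ is admissible for $Z_{\mathcal P}(x1_s)$, and $A(s)\phi_s=A(s)z$. Therefore

$$Z_{\mathcal P}(x1_s)\le2\mathcal E(h)+2Z_{\mathcal P'}(h)+\|A(s)(x+z)\|^2.$$

Here $\mathcal E(h)\le\mathcal E_r(h')+3\|z''\|^2$ and $Z_{\mathcal P'}(h)=Z_{\mathcal P'}(h')$. By $B(j+1,r)$, the conditional mean of the first two terms is at most

$$4\mathcal E_r(h')+6\|z''\|^2\le9z^\top(r\Gamma+G/2)z.$$

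Minimizing over $z$ and then averaging over $A(s)$ gives

$$\mathbb EZ_{\mathcal P}(x1_s)\le9x^\top\mathcal F(r\Gamma+G/2)x.$$

For $j=0$ we have $G=0$, and the right side is at most $9r\|\Gamma x\|^2$. For $j\ge1$, Lemma 3 bounds it by $36\sqrt{jM}\,(r\|\Gamma x\|^2+x^\top\Gamma x/d_s)$.

Apply these bounds to $2\mathcal P$ and use Lemma 4. Both $2t$ and $2t+1$ are at distance at least $d_t$ from $2\mathcal T$, so (14) and (15) follow. ∎

**Lemma 6.** $B(1,R)$ holds.

*Proof.* For any pin set and any $s\notin\mathcal T$, the choice $\phi=(x+z)1_s$ gives

$$Z_{\mathcal P}(x1_s)\le3\|z\|^2+\|A(s)(x+z)\|^2.$$

Since $I\preceq\sigma\Gamma$, this implies $\mathbb EZ_{\mathcal P}(x1_s)\le3\sigma\|\Gamma x\|^2$. By Lemma 4, $B(j,r)$ holds for every $j$ and every $r\ge6\sqrt\sigma$. This settles the case $R=1728\sqrt\sigma$.

For the other case, let $r_j=1728\,j^{3/2}\sqrt M\lambda\ge\rho$. We have just shown that $B(j,r_j)$ holds for large $j$. We descend to $j=1$ by induction, so assume $B(j+1,r_{j+1})$.

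Telescoping $f_s^\top\Gamma f_s$ from $t$ towards both infinities gives

$$2f_t^\top\Gamma f_t\le2\|\nabla f\|\,\|\Gamma f\|\le\mathcal E_{r_j}(f)/r_j.$$

For a pin time $t_0$, separate the times with $|t-t_0|\le\sigma$ from the others. On the others use $\Gamma/\sigma\preceq\Gamma^2$. This gives

$$\sum_{t\ne t_0}\frac{f_t^\top\Gamma f_t}{|t-t_0|}\le\frac{\lambda}{r_j}\mathcal E_{r_j}(f)+\|\Gamma f\|^2.$$

Sum over the $j$ pins and insert the result into (15). Since $r_{j+1}+j\le3r_j$ and $\|\Gamma f\|^2\le\mathcal E_{r_j}(f)/r_j^2$,

$$\mathbb EZ_{\mathcal P}(f)\le432\sqrt{jM}\,\frac{3+j\lambda}{r_j}\,\mathcal E_{r_j}(f)\le\mathcal E_{r_j}(f).$$

This is $B(j,r_j)$. ∎

We can now prove the proposition. Define

$$\Psi(a)=\sup_\phi\Big\{2a^\top\phi_0-\mathcal E(\phi)-\sum_t\|A(t)\phi_t\|^2\Big\},$$

over finitely supported $\phi$. Equations (2) and (3) give

$$V_T^*\ge2a^\top\phi_T-\sum_{s=1}^T\big(\|\phi_s-\phi_{s-1}\|^2+\|A(s)\phi_s\|^2\big)$$

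whenever $\phi_0=0$. Shifting time and using monotone convergence, we obtain

$$a^\top P_*a\ge\|a\|^2+\mathbb E\Psi(a).\tag{16}$$

Let $g$ be the path that represents the functional $\phi\mapsto a^\top\phi_0$ in the inner product of $\mathcal E$. Completing the square and using (13),

$$\Psi(a)=\mathcal E(g)-Z_\emptyset(g),\qquad\mathcal E(g)=a^\top D^{-1}(4I+D^2)^{-1/2}a.$$

In particular, $\Psi$ is a quadratic form. It is nonnegative because $\phi=0$ is allowed.

Split $a=a'+a''$ according to whether the eigenvalues of $\rho\Gamma$ are at most one or exceed one. For the path $g$ associated with $a'$, Lemma 6 and (14) give

$$\mathbb EZ_\emptyset(g)\le108R\|\Gamma g\|^2=\tfrac12\|Dg\|^2\le\tfrac12\mathcal E(g).$$

Hence $\mathbb E\Psi(a')\ge a'^\top S_*a'/(2\sqrt5\rho)$. We also have

$$\Psi(a)\ge\tfrac12\Psi(a')-\Psi(a''),\qquad\Psi(a'')\le\frac{\|a''\|^2}{\sqrt5},\qquad\|a''\|^2\ge\frac{a''^\top S_*a''}{\rho}.$$

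Inserting these into (16) gives $S_*\preceq9\rho P_*$, which is the claim. ∎

### B. Proof of Theorem 1

Proposition 1 gives $\sigma\le C\sigma^{1/4}\kappa$, so

$$\sigma\le C\kappa^{4/3}.\tag{17}$$

Substituting this into Proposition 1 proves (8).

For (9), let $T$ be a multiple of $m$, and let $t_b=(b-1)m+1$ be the first time of block $b$. By (7), the weights of Lemma 1 have the following error variance in the surrogate model, before rescaling:

$$\tilde V=\sum_b\Big(m\|u_{t_b}\|^2+\sum_{t=t_b}^{bm}\|u_t-u_{t_b}\|^2\Big)+\sum_s\|k_s\|^2.$$

Consequently,

$$V\le2\tilde V,\qquad\tilde V\le2V+3m\sum_b\|u_{t_b}\|^2.\tag{18}$$

Let $\tilde S_*$ and $\tilde P_*$ refer to the rescaled surrogate model. By the first inequality, the block OSE satisfies

$$S(t)\preceq2m(\tilde S_*-I)+mI\preceq2m\tilde S_*.$$

It remains to bound $\tilde P_*$. Let $T'=T-m$. For $j=0,\dots,m-1$, use the Kalman weights of horizon $T'$ on the times $j+1,\dots,j+T'$, and zero weights elsewhere. Before this interval, $u_t$ equals the first coefficient of the Kalman solution, whose mean square $\varepsilon_T$ tends to zero by (6). After the interval, $u_t=a$.

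As $b$ and $j$ vary, $t_b-j$ takes each value in $\{2-m,\dots,T'+1\}$ once. So both $\mathbb EV$ and the average over $j$ of $m\sum_b\mathbb E\|u_{t_b}\|^2$ are at most

$$\mathbb EV_{T'}^*+m\varepsilon_T+m\|a\|^2.$$

Use the second inequality in (18) and let $T\to\infty$. This yields $m\tilde P_*\preceq6(P_*+mI)$, and hence $\|\tilde P_*\|\le6(1+\kappa/m)$. Applying (8) to the surrogate model proves (9).

Finally, $m'=\min\{m,\lfloor\kappa\rfloor\}$ satisfies $m'\le\kappa$ and $1+\kappa/m'\le3(1+\kappa/m)$. This gives (10). ∎

### C. Proof of Theorem 2

If $K<44m$, take $N=1$ and $A(t)=1/K$. Then $P_*^2=P_*+K^2$, so $K\le\kappa\le K+1$, and the claim follows from optimality of the Kalman filter. Otherwise, use the tree of Section IV-a.

*Step 1: the Kalman error.* Since $P_*$ is diagonal, it suffices to estimate each coordinate separately.

Fix a target $v$ of positive level and a time $t$. For each $\alpha$, let $s\le t$ be the last time with $\alpha_s=\alpha$. The masked reading at time $s$ and a key at time $t$ determine $z_{i_t,\alpha}(t)$ with error variance $2+2(t-s)$. If there is no such time, use the estimate zero and set $s=0$. In either case the mean variance is at most $2p$.

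Subtracting these estimates from the probe gives an observation $\theta v(t)+e_t$. Conditionally on the indices $i_s$, the mean square of $e_t$ is at most $3p$. Given the matrices, the errors $e_t$ are centered and independent of $v$, and $e_t,e_{t'}$ are independent when $i_t\ne i_{t'}$. So a sum of $K$ consecutive errors has mean square at most $3p(K+K^2/n)\le6pK$.

Averaging the last $K$ observations and dividing by $\theta$ therefore estimates $v$ with mean-square error at most $6K+K=7K$. At level zero, averaging gives at most $2K$.

To estimate a relay, subtract the current estimate of the mask from its latest masked reading. Indices at different levels are independent, so the mean-square error is at most $14K+4p\le15K$. Adding one for prediction gives $\kappa\le16K$.

*Step 2: a test path.* We insert into (3) a path whose jumps have conditional mean zero given the estimator's coefficients. This is an instance of information-relaxation duality [10].

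A *pulse* born at time $t$, with length $L$ and amplitude $\beta$, is a scalar sequence on one coordinate. It is zero up to time $t-L$ and grows linearly to $\beta$ at time $t$. It stays at $\beta$ through time $t+m-1$ and is zero from time $t+m$ on.

Pulses on targets of level $l$ have length $L_l=\lceil3p/\eta_l\rceil$. Pulses on their relays have length $L_l'=\lceil p/\sqrt{\eta_{l-1}}\rceil$. Let $T_0$ be the sum of these lengths over all levels. It does not depend on $n$.

Fix $n\ge2l_*T_0^2$ and $T>T_0+m$. With probability at least $1/2$, the indices $i_s$ for $T-T_0<s\le T$ are distinct within each level. Condition on all the indices $i_s$, and suppose that they have this property.

Start with a pulse of amplitude one on the root, born at time $T$. Create further pulses by two rules.

1. Suppose a target $v$ of positive level has $\phi_v(s)\ne0$, with $s\le T$. Let $\mathcal G_s=[p]\setminus\{\alpha_{s'}:|s'-s|<m\}$, so that $|\mathcal G_s|\ge p/2$. On each relay $z_{i_s,\alpha}$ with $\alpha\in\mathcal G_s$, create a pulse born at $s$. Give it magnitude $\theta\sqrt p\,|\phi_v(s)|/|\mathcal G_s|$, with the sign that cancels the probe at time $s$. The squared amplitudes sum to at most $2\theta^2\phi_v(s)^2$.
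2. Suppose a relay $z_{i,\alpha}$ is nonzero at a time $s\le T$ with $\alpha_s=\alpha$. On $w_{i,\alpha,i_s}$, create a pulse born at $s$ that cancels the masked reading at time $s$.

Let $\phi$ be the resulting path. It vanishes at times up to $T-T_0$. Since the indices are distinct, each coordinate carries at most one pulse, and all probes and masked readings vanish on $\phi$ up to time $T$.

The keys vanish too. Suppose $w_{i_s,\alpha,j}$ carries a pulse born at $s'$. Its parent pulse was born at $s$, so $s'<s+m$ and $\alpha_{s'}=\alpha\in\mathcal G_s$. This forces $s'\le s-m$, so the pulse has ended by time $s$.

Thus only the measurements $v/K$ at level zero contribute to $A(s)\phi_s$.

*Step 3: the jumps contribute nothing.* Take any estimator with memory $m$ and finite mean-square error at time $T$. Let $a$ be the unit vector of the root. Write $\phi_s-\phi_{s-1}=\phi_s'+\phi_s''$, where $\phi'$ collects the linear growth and $\phi''$ collects the final jumps.

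A pulse that jumps at a time $s\le T$ was born at $s-m$ and is not the root pulse. Given all the indices, its amplitude is a constant times a product of column signs. The sign of its own column at time $s-m$ occurs exactly once in this product. On the other hand, $u_s$ depends only on matrices later than $s-m$. Hence $\mathbb E[u_s^\top\phi_s'']=0$.

Since $a^\top\phi_T=1$, equation (3) and the Cauchy–Schwarz inequality give

$$1\le\mathbb EV\cdot\mathbb E\sum_{s\le T}\big(\|\phi_s'\|^2+\|A(s)\phi_s\|^2\big).\tag{19}$$

*Step 4: the cost of the path.* We claim that a pulse of amplitude $\beta$ on a target of level $l$, together with its descendants, contributes at most $\beta^2\eta_l/p$ in expectation to the sum in (19). The expectation is over the indices $\alpha_s$ of levels at most $l$. These are independent of the position and magnitude of the pulse.

The linear growth contributes $\beta^2/L_l$, and the pulse is nonzero at no more than $2L_l$ times. Also $3p/\eta_l\le L_l\le6p/\eta_l$. For $l=0$, the contribution per squared amplitude is therefore at most $1/L_0+2L_0/K^2\le\eta_0/p$.

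Let $l\ge1$. A relay pulse born at $s$ has children only at times in $(s-L_l',s-m]$. The indices $\alpha_{s'}$ at these times are independent of $\mathcal G_s$, so it has at most $L_l'/p$ children on average. By induction, its contribution per squared amplitude is at most

$$\frac1{L_l'}+\frac{L_l'}p\cdot\frac{\eta_{l-1}}p\le\frac{3\sqrt{\eta_{l-1}}}p.$$

The contribution of the target pulse per squared amplitude is then at most

$$\frac1{L_l}+2L_l\cdot2\theta^2\cdot\frac{3\sqrt{\eta_{l-1}}}p=\frac1{L_l}+\frac{12L_l\eta_l^2}{121p^2}\le\frac{\eta_l}p.$$

This proves the claim.

By (19), the conditional mean of $V$ is at least $p/\eta_{l_*}$. Removing the conditioning,

$$\mathbb EV\ge\frac p{2\eta_{l_*}}\ge m\Big(\frac K{44m}\Big)^{4/3}$$

for every $T>T_0+m$. Since $K\ge44m$, the theorem follows. ∎

### D. Proof of Theorem 3

Proposition 1 and (17) give (11). For (12), use the network of Section IV-b. Its parameters satisfy $\ell\ge2M$, $2\ell^3\le K$ and $\chi\ge(\ln K)/6$.

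*The OSE error.* The rows $a$ of each $A(t)$ have disjoint supports. For diagonal $\Gamma$, therefore,

$$\Gamma:J=\sum_a\frac{aa^\top}{1+a^\top\Gamma^{-1}a}.$$

Choose the diagonal entries $\gamma_w=2q$, $\gamma_z=3\sqrt M\,q$ and $\gamma_v=\theta\sqrt{q\gamma_z}$. The corresponding diagonal entries of $\mathcal F(\Gamma)$ are at most

$$2q\gamma_w=\gamma_w^2,\qquad Mq\gamma_w+2q\gamma_z\le\gamma_z^2,\qquad q\theta^2\gamma_z=\gamma_v^2.$$

By item 3 of Lemma 2,

$$\|S_*\|\ge\frac1{\gamma_v}=\frac2{\sqrt3}M^{1/4}\sqrt\chi\;K.$$

*The Kalman error.* Each of the $M$ coordinates other than $v$ is measured by a row of its own with probability $q$ per step. Their prediction variances therefore sum to at most $M(1+1/q)\le K$.

To estimate $v$, divide time into blocks of length $\ell$. For $1\le d\le\ell/2$, consider the event that a block contains exactly two active steps: a masked reading, followed $d$ steps later by a probe. These events are disjoint, and each has probability at least

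$$(\ell-d)Mq^2(1-2Mq)^\ell\ge q/16.$$

On the event indexed by $d$, the data give $v$ at the probe time with an independent error of variance at most $(3+2d)/\theta^2\le5d/\theta^2$. Move the current estimate towards this observation with gain $g=K\theta^2/d$. This gain is at most $4M\ell^2/K\le1$. Use $g=0$ in all other blocks.

The mean gain satisfies $\bar g\ge K\theta^2q\chi/16=\ell/(16K)$. The mean-square error $\varepsilon_b$ at the end of block $b$ obeys

$$\varepsilon_{b+1}\le(1-\bar g)\varepsilon_b+\ell+5K\bar g,\qquad\varepsilon_0=0.$$

Hence $\varepsilon_b\le21K$ for all $b$, and $\operatorname{Tr}P_*\le21K+1+K\le23K$. ∎
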